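\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\CN}{\mathcal{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\la}{\leftarrow}

\begin{document}

\title{2-Player Linear Bargaining Games:\\
A Short Proof of Rationality and Polynomial Time Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vazirani proved that a 2-player Nash or nonsymmetric bargaining game with linear
constraints has a rational solution, that an LP solver suffices to compute it in
polynomial time, and that the time is strongly polynomial when the constraint matrix
has small entries. We give a short proof of these results. The algorithm bisects on the
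relative weight of the two players, maximizes one weighted sum of utilities per
iteration, and outputs a convex combination of two of the maximizers. It never
identifies a face of the feasible polytope, and its analysis does not use LP duality.
The same argument solves the 2-player Arrow-Debreu bargaining game in strongly
polynomial time.
\end{abstract}

\section{Introduction}
\label{sec.intro}

The number of players has a marked effect on the arithmetic of bargaining. The solutions
of Nash \cite{Nash} and Kalai \cite{Kalai} maximize a weighted sum of logarithms, and
with 3 players they can be irrational even if all constraints are linear and have
rational data \cite{JV.EG,Vaz09}.

Vazirani \cite{Vaz09,Vaz12} showed that this cannot happen with 2 players. His main
theorem says that the games in LNB2, the class of 2-player games with linear constraints,
have rational solutions that are computable in polynomial time with an LP solver alone.
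For the subclass SLNB2 of games with small coefficients, his algorithm is strongly
polynomial. By a separate reduction to market equilibrium, he also obtained a strongly
polynomial algorithm for the game ADNB2, whose coefficients may be large.

The proof in \cite{Vaz09} extends the method of Chakrabarty, Devanur and Vazirani
\cite{CDV} for Eisenberg-Gale markets. It searches for the face of the feasible polytope
that contains the solution. Since this polytope is given only as a projection, describing
a face takes work. Each iteration solves up to five LP's to find either the endpoints of
a facet or the slopes on both sides of a vertex; the slopes come from the dual LP and
complementary slackness. Facets and vertices have separate tests, a monotonicity argument
steers the search, and further LP's find the initial range and check feasibility.

We show that the faces need not be computed at all. Our search keeps two maximizers of
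weighted sums, at which a certain linear expression has opposite signs. Once the two
weights are close, Cramer's rule shows that a single weight has both points as
maximizers. The intermediate value theorem, applied to affine functions, then places the
solution on the segment between them. Each iteration solves one LP, over the original
constraints of the game, and any optimal solution will do. Feasibility is read off the
output. All three results mentioned above follow, and the only nonelementary tools are
the LP algorithms of Khachiyan \cite{Kha} and Tardos \cite{Tardos}.

The ingredients have precedents. Binary search on a slope, with Cramer's rule bounding
the number of iterations and Tardos' algorithm giving strong polynomiality, is from
\cite{CDV,Vaz09}. Lemma \ref{lem.cert} is the classical description of the bargaining
solution as a point that is utilitarian and egalitarian for the same weights; see Shapley
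\cite{Shapley} and Myerson \cite[Chapter 8]{Myerson}. Mixing two solutions that bracket a
multiplier is standard in Lagrangian relaxation, e.g., \cite{JV.median}. Closest to our
last step, Devanur and Gopi \cite{DG} maximize a concave function of two ranking scores
by binary search over critical weights, ending with a mixture of at most two rankings;
Section \ref{sec.ADNB2} is a search of that kind. Searches over weighted sums have also
been used for egalitarian points of stochastic games \cite{CL} and for proportionally
fair solutions of discrete problems \cite{NBNV}, and \cite{CST} gives another LP-based
algorithm for maximizing a product of two variables. Our contribution is a short, exact
argument that covers all of LNB2.

\section{The Classes LNB2 and SLNB2}
\label{sec.classes}

A game in LNB2 is specified by a convex program with rational data,
\begin{equation}
\label{CP}
\begin{array}{ll}
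\mbox{maximize}   & w_1 \log (v_1 - c_1) + w_2 \log (v_2 - c_2) \\[2pt]
\mbox{subject to} & A x + b_1 v_1 + b_2 v_2 \leq e, \qquad v \geq 0, \quad x \geq 0 ,
\end{array}
\end{equation}
where $A$ has $m$ rows and $n$ columns. Player $i$ has utility $v_i$, disagreement
utility $c_i$, and a positive integer {\em clout} $w_i$; Nash's case is $w_1 = w_2 = 1$.
The pairs $v = (v_1, v_2)$ that satisfy the constraints for some $x$ form the
{\em feasible polytope} $\CN$, which is nonempty and compact by the definition of a
bargaining game. We write $v > c$ for strict inequality in both coordinates. The game is
{\em feasible} if some $v \in \CN$ has $v > c$, and then its {\em solution} is the
optimal $v$ in (\ref{CP}).

Put $d = n + 2$ and $z = (v_1, v_2, x) \in \R^d$. After clearing denominators, we can
write all the constraints, including nonnegativity, as
\[ \Pi = \{ z \mid M z \leq f \} \]
with $M$ an integer matrix. Let $U \geq 1$ be the largest absolute value of an entry of
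$M$, and let
\[ \Delta = (dU)^d . \]
A $d \times d$ matrix with entries in $[-U, U]$ has determinant at most
$d! \, U^d \leq \Delta$ in absolute value.

The game is {\em succinct}, and belongs to SLNB2, if the entries of $A, b_1, b_2$ (their
numerators and denominators, if they are fractions) are bounded by a polynomial in $m$
and $n$. We will use only the consequence that $\log U$ is bounded by such a polynomial.

\section{The Feasible Polytope and Weighted Sums}
\label{sec.weights}

For a {\em weight} $t \in [0,1]$, define the {\em weighted sum} and the {\em imbalance}
of a point $v$ by
\[ L_t(v) = t v_1 + (1-t) v_2 , \qquad
   D_t(v) = \frac{t (v_1 - c_1)}{w_1} - \frac{(1-t)(v_2 - c_2)}{w_2} . \]
Both are affine in $t$ for fixed $v$, and affine in $v$ for fixed $t$. For $v \in \CN$, let
\[ I(v) = \{ t \in [0,1] \mid v \mbox{ maximizes } L_t \mbox{ over } \CN \} . \]
The first lemma tells us what to look for.

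\begin{lemma}
\label{lem.cert}
Suppose the game is feasible. If $t \in I(v)$ and $D_t(v) = 0$, then $v$ is its unique
solution.
\end{lemma}

\begin{proof}
Let $\mu = t(v_1 - c_1)/w_1 = (1-t)(v_2 - c_2)/w_2$. Then
$(w_1 + w_2)\mu = L_t(v) - L_t(c)$, which is positive because $v$ maximizes $L_t$ and the
game is feasible. So $\mu > 0$ and $v > c$. For any other $v' \in \CN$ with $v' > c$, the
inequality $\log r \leq r - 1$, strict for $r \neq 1$, gives
\[ \sum_{i=1,2} w_i \log \frac{v'_i - c_i}{v_i - c_i}
   \; < \; \sum_{i=1,2} \frac{w_i}{v_i - c_i} \, (v'_i - v_i)
   \; = \; \frac{L_t(v') - L_t(v)}{\mu} \; \leq \; 0 . \qedhere \]
\end{proof}

The second lemma tells us how long to search.

\begin{lemma}
\label{lem.interval}
For every $v \in \CN$, the set $I(v)$ is empty or is a closed interval, possibly a single
point, whose endpoints are fractions with denominators at most $2\Delta$.
\end{lemma}

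\begin{proof}
Choose $z = (v, x) \in \Pi$, let $M'$ consist of the rows of $M$ whose constraints are
tight at $z$, and consider the polytope
\[ C = \{ y \in [-1,1]^d \mid M' y \leq 0 \} . \]
If $y \in C$, then $z + \epsilon y \in \Pi$ for small $\epsilon > 0$. If $z' \in \Pi$,
then $\epsilon (z' - z) \in C$ for small $\epsilon > 0$. Therefore a weight $t$ lies in
$I(v)$ iff $t y_1 + (1-t) y_2 \leq 0$ for all $y \in C$, or equivalently, for all
vertices $y$ of $C$.

A vertex $y$ solves a nonsingular $d \times d$ integer system with coefficients in
$[-U,U]$. By Cramer's rule, $\delta y$ is integral for some integer
$1 \leq \delta \leq \Delta$. Multiplying by $\delta$ turns the condition for $y$ into
$t \alpha + (1-t) \beta \leq 0$, where $\alpha, \beta$ are integers in
$[-\Delta, \Delta]$. Each of these finitely many conditions either does not involve $t$,
or bounds $t$ on one side by $\beta / (\beta - \alpha)$.
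\end{proof}

\section{Binary Search on Parameter $t$}
\label{sec.bs}

Let $\opt(t)$ be the $v$-part of whichever optimal solution the LP solver returns for
\begin{equation}
\label{LP}
\mbox{maximize} \ \ t v_1 + (1-t) v_2 \qquad \mbox{subject to} \ \ (v, x) \in \Pi .
\end{equation}
An optimum exists because $\CN$ is nonempty and compact. We will solve no other LP.

\bigskip
\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\begin{algorithm}[Binary Search]
\label{alg.main}
\mbox{}
\begin{enumerate}
\item
$(l, p) \la (0, \opt(0))$ \ and \ $(h, q) \la (1, \opt(1))$.

\item
While $h - l \geq 1/(2\Delta)^2$:

\quad $t \la (l+h)/2$ \ and \ $v \la \opt(t)$.

\quad If $D_t(v) \leq 0$ then $(l, p) \la (t, v)$, else $(h, q) \la (t, v)$.

\item
If $p = q$ then $t \la l$, else solve the linear equation $L_t(p) = L_t(q)$ for $t$.

\item
If $D_t(p) \geq 0$, output $p$. Else if $D_t(q) \leq 0$, output $q$.

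Else output the point of the segment $pq$ at which $D_t$ vanishes, namely
\[ \frac{D_t(q) \, p - D_t(p) \, q}{D_t(q) - D_t(p)} . \]
\end{enumerate}
\end{algorithm}
\end{minipage}}
\bigskip

By construction, $l < h$, $l \in I(p)$ and $h \in I(q)$ at all times.

\begin{lemma}
\label{lem.common}
When Step 2 ends, $I(p)$ and $I(q)$ intersect.
\end{lemma}

\begin{proof}
If these intervals were disjoint, then $l \leq \max I(p) < \min I(q) \leq h$. By Lemma
\ref{lem.interval}, the two middle numbers are distinct fractions with denominators at
most $2\Delta$. So they differ by at least $1/(2\Delta)^2 > h - l$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem.finish}
If $I(p)$ and $I(q)$ intersect, then Steps 3 and 4 output a point of the segment $pq$.
If the game is feasible, this point is its solution.
\end{lemma}

\begin{proof}
First, Step 3 yields a weight $t \in I(p) \cap I(q)$. This is clear if $p = q$. If
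$p \neq q$, the affine function $t \mapsto L_t(p) - L_t(q)$ is not identically zero and
vanishes on $I(p) \cap I(q)$, so its only root is the common weight. Step 4 then outputs
a convex combination of $p$ and $q$.

Now let the game be feasible. In Step 1, $p$ maximizes $v_2$ and $q$ maximizes $v_1$, so
$p_2 > c_2$ and $q_1 > c_1$. Hence the inequalities
\[ D_l(p) \leq 0 \leq D_h(q) \]
hold initially, and Step 2 preserves them.

If $D_t(p) \geq 0$, then $D_s(p) = 0$ for some $s$ between $l$ and $t$, and $s \in I(p)$
since $I(p)$ is an interval. Likewise, if $D_t(q) \leq 0$, then $D_s(q) = 0$ for some
$s \in I(q)$ between $t$ and $h$. In the remaining case, the output has $D_t = 0$, and it
maximizes $L_t$ because $p$ and $q$ do. So Lemma \ref{lem.cert} always applies to the
output.
\end{proof}

Vazirani's main theorem follows.

\begin{theorem}
\label{thm.LNB2}
The solution of any feasible game in LNB2 is rational. Algorithm \ref{alg.main} decides
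feasibility and computes this solution in polynomial time, using only rational arithmetic
and at most $2d \log_2 (dU) + 5$ calls to an LP solver.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem.common} and \ref{lem.finish}, the output $v$ always lies in $\CN$, and
it is the solution if the game is feasible. In particular, the game is feasible iff
$v > c$.

Step 1 makes 2 calls and Step 2 makes $\lfloor 2 \log_2 (2\Delta) \rfloor + 1$, which
gives the stated bound. Every weight passed to the solver is a dyadic fraction with
$O(\log \Delta)$ bits. So each LP (\ref{LP}) has polynomial length, and a rational
optimal solution can be found in polynomial time \cite{Kha}. Steps 3 and 4 use a constant
number of rational operations to combine two of these solutions. Hence $v$ is rational.
Taking the same convex combination of their $x$-parts gives a rational optimal solution
$(v, x)$ of the whole program (\ref{CP}).
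\end{proof}

For succinct games, we use Tardos' algorithm \cite{Tardos} as the solver. Given an
integer matrix $M$ and rational vectors $f$ and $\gamma$, it solves
$\max \{ \gamma^T z \mid Mz \leq f \}$ with a number of arithmetic operations polynomial
in the encoding length of $M$ alone, on numbers whose length is polynomial in that of the
whole input. All our LP's have the same matrix $M$. For a succinct game, both its encoding
length and the number of calls are polynomial in $m$ and $n$. Outside the solver, we use
$O(d(m+d))$ operations to form $M$, $f$ and $\Delta$, $O(1)$ per iteration, and $O(d)$ at
the end, all on numbers of polynomial length. This proves:

\begin{theorem}
\label{thm.SLNB2}
With Tardos' LP solver, Algorithm \ref{alg.main} is strongly polynomial on SLNB2, for
arbitrary right-hand sides, disagreement utilities and clouts.
\end{theorem}

\section{The Same Search for the Game ADNB2}
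\label{sec.ADNB2}

In ADNB2, the players share one unit of each of $g$ divisible goods. A unit of good $j$
is worth $u_{ij} \geq 0$ to player $i$, where $u_{1j} + u_{2j} > 0$. Thus $\CN$ consists
of the pairs $v_i = \sum_j u_{ij} x_{ij}$ with $x \geq 0$ and $x_{1j} + x_{2j} \leq 1$
for all $j$. The $u_{ij}$'s may be large, so Theorem \ref{thm.SLNB2} does not apply.

Put $\tau_j = u_{2j} / (u_{1j} + u_{2j})$, so that $t u_{1j} - (1-t) u_{2j}$ has the sign
of $t - \tau_j$. Since $L_t$ can be maximized one good at a time, we may compute
$\opt(t)$ by giving good $j$ to player 1 if $\tau_j \leq t$ and to player 2 otherwise.

Sort the set $T = \{0, 1, \tau_1, \ldots, \tau_g\}$. In Step 2, let $t$ be a median of the
elements of $T$ lying strictly between $l$ and $h$, and stop when there are none. This
takes $O(\log g)$ iterations of $O(g)$ operations each. At the end, the allocation behind
$p = \opt(l)$ gives player 1 only goods with $\tau_j \leq l < h$. It gives player 2 only
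goods with $\tau_j > l$, and hence $\tau_j \geq h$. So it maximizes $L_h$ as well, i.e.,
$h \in I(p) \cap I(q)$. The proof of Lemma \ref{lem.finish} does not depend on how $t$ is
chosen between $l$ and $h$ in Step 2, and all numbers computed have polynomial length.
As before, the game is feasible iff the output satisfies $v > c$. This proves:

\begin{theorem}
\label{thm.ADNB2}
A combinatorial, strongly polynomial algorithm decides feasibility of an instance of
ADNB2, and solves it if it is feasible, in $O(g \log g)$ arithmetic operations.
\end{theorem}

\end{document}
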